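\documentclass[smallextended]{svjour3}
\smartqed
\usepackage{amssymb}
\usepackage{amsmath}
\usepackage[sort&compress, square, numbers]{natbib}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cF}{\mathcal{F}}
\begin{document}

\title{How Much Can Be Gained over Weights Optimization under Poisson Noise}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
We consider the estimation of one pixel value, or of any linear functional, of an image which is observed with Poisson noise and belongs to a known compact convex class. Affine filters (real weights and a constant term) are compared with all estimators, for any number of pixels and any light level. Weights optimization minimizes the largest squared bias plus the largest variance. We prove that this minimum is at most $\kappa$ times the minimax Mean Square Error, and we find the best constant $\kappa$: it is given by a formula in the risk of a bounded normal mean, and $2.8<\kappa<2.97$. The risk of the best affine filter is given by a formula in the Hellinger distance, up to the sharp factor $4/3$. This risk is at most $1.9$ times the minimax risk, and the factor improves to $5/3+o(1)$ as the smallest intensity grows. An example with arbitrarily large intensities has a ratio above $1.6$. Thus Donoho's constant $5/4$ for Gaussian noise does not carry over to Poisson noise.
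\keywords{Poisson noise \and Mean Square Error \and Optimal Weights Filter \and minimax lower bound \and Ibragimov--Has'minskii constant}
\end{abstract}

\section{Introduction}

In photon-limited imaging each pixel records a Poisson count, and the intensity at a pixel is often restored by a weighted sum of the counts. The weights can be computed by convex optimization, and the error is then easy to bound. It is harder to know how much has been lost by looking only at weighted sums.

The choice of weights by minimizing a bound on the Mean Square Error goes back to Sacks and Ylvisaker (1978 \citep{SY}). Jin, Grama and Liu applied it to images with Gaussian noise (2011 \citep{JGLgauss}) and with Poisson noise (2012 \citep{JGL}). They describe their bound as very tight, support this by simulations, and show that it has the optimal order on H\"older classes. Their later work \citep{JGL21} is also about rates, as are the studies of non-local filters by Arias-Castro, Salmon and Willett (2012 \citep{ASW}) and by Maleki, Narayan and Baraniuk (2012 \citep{MNB}).

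For Gaussian noise of known variance much more is known. Following Ibragimov and Has'minskii (1984 \citep{IH}) and Donoho, Liu and MacGibbon (1990 \citep{DLM}), Donoho (1994 \citep{Donoho}) proved that the best affine estimator of a linear functional over any convex class has at most $5/4$ times the minimax risk. Donoho and Liu (1991 \citep{DL}) related the minimax risk in sampling models to a Hellinger modulus, and obtained the constant $5/4$ asymptotically in density estimation problems.

For Poisson noise the variance changes with the image, and the Gaussian argument breaks down. Johnstone and MacGibbon (1992 \citep{JM}) found a constant close to $5/4$ for estimating a vector in a rectangle under the normalized loss. Juditsky and Nemirovski (2009 \citep{JN}) treated linear functionals over general convex classes: they showed that affine confidence intervals of level $1-\varepsilon$ have the optimal length up to the factor $2\ln(2/\varepsilon)/\ln(1/(4\varepsilon))$. Polyanskiy and Wu (2019 \citep{PW}) obtained constant factors for the Mean Square Error in sampling models and exponential families, by dualizing Le Cam's two-point method; the factor is about $7$ in their i.i.d.\ model. To our knowledge, no sharp constant was known for the Mean Square Error over general convex Poisson classes.

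In this paper we find the exact worst-case ratio between the optimized bound and the minimax risk over compact convex classes, when signed weights and a constant term are allowed. For the true risk of the best affine filter we give a sharp version of Donoho's formula, and we place the Poisson analogue of his constant between $1.6$ and $1.9$. We do not determine this last constant exactly. The proofs rest on two facts. On a segment of images, Poisson counts are less useful for squared error than a Gaussian observation with larger Fisher information. Moreover, a hard segment can be obtained from a least favourable prior by reweighting it with the squares $(1\pm u)^2$, where $u$ is a normalized bias.

Section \ref{Sec:main} states the results. Section \ref{Sec:examples} describes the extremal examples and gives numerical bounds for them. The remaining proofs are in Section \ref{Sec:proofs}.

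\section{\label{Sec:main}Optimal weights and the minimax risk}

\subsection{The model and the notations}

Let $\mathbf{I}$ be a finite set of pixels. We observe independent Poisson variables $Y(x)$ with means $f(x)$, $x\in\mathbf{I}$. The image $f$ belongs to a nonempty compact convex set $\cF\subset[0,\infty)^{\mathbf{I}}$, and we estimate $Tf$, where $T$ is a linear functional. These assumptions hold throughout. The main case is $Tf=f(x_0)$.

An affine filter has the form $\omega+\sum_x w(x)Y(x)$, with real $\omega$ and $w(x)$. Its bias and its variance are
\begin{equation*}
b(f)=\omega+\langle w,f\rangle-Tf,\qquad v(f)=\sum_x w(x)^2f(x).
\end{equation*}
We compare the three quantities
\begin{align*}
G&=\min_{\omega,w}\Big(\max_{f\in\cF}b(f)^2+\max_{f\in\cF}v(f)\Big),\\
R_A&=\min_{\omega,w}\,\max_{f\in\cF}\big(b(f)^2+v(f)\big),\\
R_N&=\inf_{\widehat T}\,\sup_{f\in\cF}\E_f\big(\widehat T(Y)-Tf\big)^2,
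\end{align*}
where the infimum is over all estimators. Clearly $R_N\leq R_A\leq G$. The two minima are attained, since both criteria are coercive once the pixels where all images vanish have been removed.

To see the link with \citep{JGL}, take a similarity function $\rho\geq0$ with $\rho(x_0)=0$, let $Tf=f(x_0)$, and put
\begin{equation*}
\cF_\rho=\{f:\ 0\leq f(x)\leq\Gamma,\ |f(x)-f(x_0)|\leq\rho(x)\text{ for all }x\}.
\end{equation*}
If $\omega=0$ and the weights are non-negative with sum one, the criterion defining $G$ is at most
\begin{equation}
g_\rho(w)=\Big(\sum_x w(x)\rho(x)\Big)^2+\Gamma\sum_x w(x)^2,
\label{grho}
\end{equation}
with equality when $\rho\leq\Gamma$. This is the bound of \citep{JGL} with the variances replaced by $\Gamma$. The oracle of \citep{JGL} uses the true variances instead. This does not change the worst case, because
\begin{equation}
G=\max_{f\in\cF}\,\min_{\omega,w}\Big(\max_{f'\in\cF}b(f')^2+v(f)\Big);
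\label{oracleform}
\end{equation}
see Lemma \ref{Lem dual G}.

Our constants are expressed through the bounded normal mean. Let $Z$ be standard normal. For $c,s>0$ set
\begin{equation*}
F(c,s)=\inf_\delta\sup_{|\theta|\leq c}\E\big(\delta(\theta+\sqrt s\,Z)-\theta\big)^2=c^2F(1,s/c^2).
\end{equation*}
We use the following known facts. There is a prior on $[-c,c]$ whose Bayes risk is $F(c,s)$ and whose posterior mean is minimax (see \citep{CS}). By \citep{DLM},
\begin{equation}
\frac45\,\frac{c^2s}{c^2+s}\leq F(c,s)\leq\frac{c^2s}{c^2+s}.
\label{IH}
\end{equation}
Finally, $F(1,1)$ is the Bayes risk of the uniform prior on $\{-1,1\}$ \citep{CS}, so that
\begin{equation}
F(1,1)=e^{-1/2}\,\E(1/\cosh Z)>0.4495.
\label{F11}
\end{equation}

\subsection{Tightness of the optimized bound}

Define
\begin{equation}
\Psi(B)=\sup_{0<\lambda<1}F(\lambda B,1-\lambda),\qquad
\kappa=\sup_{B>0}\frac{B^2}{(1+B^2)\,\Psi(B)}.
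\label{kappa}
\end{equation}

\begin{theorem}
\label{Th G}
For every compact convex class $\cF$ and every linear $T$,
\begin{equation*}
G\leq\kappa R_N.
\end{equation*}
No smaller constant is valid, even for $Tf=f(x_0)$, three pixels and intensities above any given level. Moreover $2.8<\kappa<2.97$.
\end{theorem}

The proof is given in Section \ref{Sec:proof G}.

\subsection{The best affine filter}

For two images write $H(f,f')^2=\sum_x\big(\sqrt{f(x)}-\sqrt{f'(x)}\big)^2$, and let
\begin{equation*}
D=\max_{f,f'\in\cF}\frac{(Tf-Tf')^2}{4\,(1+H(f,f')^2)}.
\end{equation*}
In standard Gaussian noise the same expression, with $H$ replaced by half the Euclidean distance, equals the minimax affine risk \citep{Donoho}.

\begin{theorem}
\label{Th D}
For every compact convex class $\cF$ and every linear $T$,
\begin{equation*}
D\leq R_A\leq\tfrac43\,D.
\end{equation*}
Both constants are best possible. For a single pixel with $\cF=[0,8]$ and $Tf=f$, one has $D=3$ and $R_A=4$.
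\end{theorem}

The proof is given in Section \ref{Sec:proof D}. The next theorem bounds the gain which any nonlinear filter can make over the best weights.

\begin{theorem}
\label{Th A}
Let $\cF$ be a compact convex class and let $T$ be linear.
\begin{enumerate}
\item[(i)] We have $R_A\leq1.9\,R_N$.
\item[(ii)] If $f(x)\geq\gamma>1$ for all $f\in\cF$ and $x\in\mathbf{I}$, then
\begin{equation*}
R_A\leq\tfrac53\,(1-\gamma^{-1/2})^{-2}R_N.
\end{equation*}
\item[(iii)] For every $\gamma>1$ there is a class as in (ii), on three pixels and with $Tf=f(x_0)$, such that $R_A>1.6\,R_N$.
\end{enumerate}
\end{theorem}

The proof is given in Section \ref{Sec:proof A}. By (ii) and (iii), the largest ratio $R_A/R_N$ for bright images tends to a limit between $8/5$ and $5/3$ as $\gamma\to\infty$. The failure of the Gaussian constant is therefore not only an effect of low counts.

The extremal classes are not H\"older classes. For the triangular weights of \citep{JGL} with a small bandwidth, our method gives almost the Gaussian constant at a finite sample size.

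\begin{theorem}
\label{Th triangular}
Let $\rho\geq0$, $\rho(x_0)=0$ and $\rho\not\equiv0$. Let $a>0$ solve $\sum_x\rho(x)(a-\rho(x))^+=\Gamma$, and let $w_\rho$ be the weights proportional to $(a-\rho(x))^+$ with sum one. If $2a<\Gamma$, then for $\cF=\cF_\rho$ and $Tf=f(x_0)$,
\begin{equation*}
\frac45\Big(1-\frac{2a}{\Gamma}\Big)g_\rho(w_\rho)\leq R_N\leq g_\rho(w_\rho).
\end{equation*}
If $\mathbf{I}\subset\mathbb{R}^2$ and $\rho(x)=L\|x-x_0\|_\infty^\beta$ with $0<\beta\leq1$, the same holds for the class of images $0\leq f\leq\Gamma$ with $|f(x)-f(y)|\leq L\|x-y\|_\infty^\beta$ for all $x,y$.
\end{theorem}

The proof is given in Section \ref{Sec:proof triangular}. On the uniform grid with $n$ pixels, $a=O(n^{-\beta/(2\beta+2)})$ for fixed $L$, $\beta$, $\Gamma$ \citep[Lemma 2]{JGL}. So, in the worst case over the H\"older class, no estimator improves on the bound (\ref{grho}) by more than the factor $5/4+O(n^{-\beta/(2\beta+2)})$.

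\section{\label{Sec:examples}Examples and numerical bounds}

\subsection{A triangle of images}

Fix $B>0$ and a large $K$. Let $\cF_{B,K}$ consist of the images on three pixels given by
\begin{gather*}
f(x_0)=K+\theta,\\
f(x_1)=\tfrac12\big(K^2(1-\lambda)+K^{3/2}+K\theta\big),\quad
f(x_2)=\tfrac12\big(K^2(1-\lambda)+K^{3/2}-K\theta\big),
\end{gather*}
where $0\leq\lambda\leq1$ and $|\theta|\leq\lambda B$. This class is a triangle, and its smallest intensity tends to infinity with $K$. The bias of an affine filter is hardest to control at $\lambda=1$, and its variance at $\lambda=0$. A nonlinear filter can read $\lambda$ from the counts, and so it never meets both extremes at once.

\begin{proposition}
\label{Prop triangle}
For $\cF_{B,K}$ and $Tf=f(x_0)$,
\begin{equation*}
G\geq\frac{K}{K+1}\,\frac{B^2}{1+B^2},\qquad
R_A\geq\frac{K}{K+1}\,\frac{B^2}{(1+B)^2},\qquad
\limsup_{K\to\infty}R_N\leq\Psi(B).
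\end{equation*}
\end{proposition}

The proof is given in Section \ref{Sec:proof triangle}.

\begin{remark}
The constant $5/4$ already fails for the one-pixel class $[0,8]$, where $R_A=4$. The estimator $4/3+Y-Y(Y-1)/25$ has risk
\begin{equation*}
(4/3-f^2/25)^2+f(1-2f/25)^2+2f^2/625.
\end{equation*}
On $[0,8]$ this polynomial is largest near $f=2.2$, and it stays below $2.81$.
\end{remark}

\subsection{Upper bounds for $\Psi$}

We show that
\begin{equation}
\Psi(3)\leq0.3513\qquad\text{and}\qquad\Psi(3/2)\leq0.2460.
\label{Psi bounds}
\end{equation}
Put $c=\lambda B$, $s=1-\lambda$ and $X=\theta+\sqrt s\,Z$. For $0\leq a_1\leq1$ and $a_3\geq0$ consider the estimator $a_1X-a_3(X^3-3sX)/c^2$. Its mean is $a_1\theta-a_3\theta^3/c^2$. Expanding it in Hermite polynomials of $Z$, we find that its risk at $\xi=\theta^2/c^2\in[0,1]$ is
\begin{equation*}
Q(\xi,\lambda)=c^2\xi(1-a_1+a_3\xi)^2+s(a_1-3a_3\xi)^2+18a_3^2\xi\frac{s^2}{c^2}+6a_3^2\frac{s^3}{c^4}.
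\end{equation*}
This is convex in $\xi$. It is also convex in $\lambda$, since $s^2/c^2$ and $s^3/c^4$ are products of non-negative decreasing convex functions. Finally $Q(0,\cdot)$ is decreasing. Therefore, for $\lambda_1\leq\lambda\leq\lambda_2$,
\begin{equation*}
F(\lambda B,1-\lambda)\leq\max\{Q(0,\lambda_1),\,Q(1,\lambda_1),\,Q(1,\lambda_2)\}.
\end{equation*}
These rational numbers are listed in Table \ref{Table}.

\begin{table}[ht]
\caption{Risks of cubic estimators, rounded upwards.}
\label{Table}
\begin{tabular}{cc|cc|ccc}
\hline
$B$ & $[\lambda_1,\lambda_2]$ & $a_1$ & $a_3$ & $Q(0,\lambda_1)$ & $Q(1,\lambda_1)$ & $Q(1,\lambda_2)$\\ \hline
3 & $[0.27,0.34]$ & 0.670 & 0.060 & 0.3473 & 0.3473 & 0.3496\\
3 & $[0.34,0.38]$ & 0.720 & 0.070 & 0.3500 & 0.3439 & 0.3507\\
3 & $[0.38,0.41]$ & 0.745 & 0.080 & 0.3496 & 0.3435 & 0.3503\\
3 & $[0.41,0.44]$ & 0.765 & 0.085 & 0.3492 & 0.3422 & 0.3500\\
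3 & $[0.44,0.48]$ & 0.788 & 0.090 & 0.3506 & 0.3383 & 0.3493\\
3 & $[0.48,0.56]$ & 0.820 & 0.090 & 0.3513 & 0.3291 & 0.3494\\
3 & $[0.56,0.61]$ & 0.880 & 0.090 & 0.3413 & 0.2988 & 0.2997\\ \hline
3/2 & $[0.44,0.55]$ & 0.600 & 0.040 & 0.2105 & 0.2430 & 0.2460\\
3/2 & $[0.55,0.68]$ & 0.730 & 0.070 & 0.2456 & 0.2324 & 0.2164\\ \hline
\end{tabular}
\end{table}

For the other values of $\lambda$ we use the upper bound $(c^{-2}+s^{-1})^{-1}$ of (\ref{IH}). The function $c^{-2}+s^{-1}$ is convex in $\lambda$. Its derivative is negative at the left end of the tabulated range and positive at the right end, so it suffices to evaluate the bound at these two ends. For $B=3$ the values are below $0.3456$ and $0.3494$. For $B=3/2$ they are below $0.2451$ and $0.2448$. This proves (\ref{Psi bounds}).

\section{\label{Sec:proofs}Proofs of the main results}

Sums are over $x\in\mathbf{I}$, products of images are taken pixel by pixel, and $0/0=0$. We use the Cauchy--Schwarz inequality in the form
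\begin{equation}
(T\Delta)^2\leq\Big(1+\sum\frac{\Delta^2}{f}\Big)\Big(\big(T\Delta-\langle w,\Delta\rangle\big)^2+\sum w^2f\Big),
\label{CS}
\end{equation}
valid whenever $\sum\Delta^2/f<\infty$. We also use the following rule \citep[Section VI.4.4]{HL}. Consider the maximum of a jointly continuous family of differentiable convex functions, indexed by a compact set. Its subdifferential at a point is the convex hull of the gradients of those functions which attain the maximum there.

\subsection{\label{Sec:proof triangle}Proof of Proposition \protect\ref{Prop triangle}}

Given an affine filter, put $z=w(x_0)+K(w(x_1)-w(x_2))/2$. The biases at $(\lambda,\theta)=(1,B)$ and $(1,-B)$ differ by $2B(z-1)$, so $\max b^2\geq B^2(1-z)^2$. At $(\lambda,\theta)=(0,0)$ the variance is at least
\begin{equation*}
Kw(x_0)^2+\tfrac12K^2\big(w(x_1)^2+w(x_2)^2\big)\geq\frac{z^2}{1+1/K}.
\end{equation*}
The first two assertions follow by minimizing over $z$ the sum, respectively the maximum, of $B^2(1-z)^2$ and $z^2$.

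For the third, fix $\varepsilon>0$. For each $\lambda_0\in[0,1]$ there is a bounded continuous estimator $\delta_{\lambda_0}$ whose risk in the model $N(\theta,1-\lambda_0)$, $|\theta|\leq\lambda_0B$, is at most $\Psi(B)$. Indeed, take the minimax posterior mean if $0<\lambda_0<1$, zero if $\lambda_0=0$, and the projection on $[-B,B]$ if $\lambda_0=1$. The risk of $\delta_{\lambda_0}$ under $N(t\lambda B,1-\lambda)$ is continuous in $(\lambda,t)\in[0,1]\times[-1,1]$. Hence it is at most $\Psi(B)+\varepsilon$ for all $t$ and all $\lambda$ in a neighbourhood of $\lambda_0$.

Cover $[0,1]$ by finitely many such neighbourhoods, with centres $\lambda_j$, and take a subordinate continuous partition of unity $(\chi_j)$. Set $\delta(\lambda,y)=\sum_j\chi_j(\lambda)\delta_{\lambda_j}(y)$. By convexity,
\begin{equation*}
\E\big(\delta(\lambda,\theta+\sqrt{1-\lambda}\,Z)-\theta\big)^2\leq\Psi(B)+\varepsilon
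\end{equation*}
on the whole triangle.

Now estimate $f(x_0)$ by $K+\delta(\widehat\lambda,X)$, where $X=(Y(x_1)-Y(x_2))/K$ and $\widehat\lambda$ is the projection on $[0,1]$ of $1-(Y(x_1)+Y(x_2))/K^2$. Let $K\to\infty$ along parameters $(\lambda_K,\theta_K)\to(\lambda,\theta)$. Then $\widehat\lambda\to\lambda$ in probability. The variable $X$ has mean $\theta_K$ and variance $1-\lambda_K+K^{-1/2}$, and its cumulant of order $j\geq3$ is $O(K^{2-j})$. So $X$ converges in law to $N(\theta,1-\lambda)$. As $\delta$ is bounded and continuous, the risk converges to a limit which is at most $\Psi(B)+\varepsilon$. The triangle is compact, so $\limsup R_N\leq\Psi(B)+\varepsilon$. \qed

\subsection{\label{Sec:proof G}Proof of Theorem \protect\ref{Th G}}

The first lemma compares Poisson and Gaussian noise without any error term. Its proof combines Lindeberg's replacement method with the first-order decrease of a posterior variance. The latter is familiar from the filtering of point processes \citep{Snyder} and from the Gaussian channel \citep{GWSV}.

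\begin{lemma}
\label{Lem comparison}
Let $f_t=f+t\Delta$, $|t|\leq1$, be a segment in $\cF$, and let $\tau>0$. Assume that $J(t)=\sum\Delta^2/f_t\leq\tau^2$ for all $t\in[-1,1]$. Then for every prior on $[-1,1]$, the quadratic Bayes risk for estimating $t$ from $Y$ is at least the Bayes risk for estimating $t$ from $\tau t+Z$. In particular
\begin{equation*}
R_N\geq(T\Delta)^2F(1,\tau^{-2})\geq\frac45\,\frac{(T\Delta)^2}{1+\tau^2}.
\end{equation*}
\end{lemma}

\begin{proof}
The pixels with $\Delta(x)=0$ carry no information and may be removed. On the others $f_t(x)\geq\Delta(x)^2/\tau^2>0$.

Let $\nu$ be any law on $[-1,1]$, with mean $\bar t$ and variance $V\leq1$, and let $0<h\leq1$. Suppose that $t\sim\nu$ and that we observe a Poisson image of intensity $hf_t$. The Bayes risk equals $V$ minus the mean squared change of the posterior mean. The following estimates are uniform in $\nu$. If no photon is seen, the mean changes by $O(h)$. Two or more photons are seen with probability $O(h^2)$. Exactly one photon, at the pixel $x$, is seen with probability $hf_{\bar t}(x)+O(h^2)$, and then the mean changes by
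\begin{equation*}
\frac{\int(t-\bar t)f_t(x)\,\nu(dt)}{f_{\bar t}(x)}+O(h)=\frac{\Delta(x)V}{f_{\bar t}(x)}+O(h).
\end{equation*}
Here we used that $f_t$ is affine in $t$. So the Bayes risk is
\begin{equation}
V-hV^2J(\bar t)+O(h^2)\geq V-h\tau^2V^2-Ch^2,
\label{stepP}
\end{equation}
where $C$ does not depend on $\nu$ or $h$. If we observe $\sqrt h\,\tau t+Z$ instead, the best affine estimator shows that the Bayes risk is at most
\begin{equation}
\frac{V}{1+h\tau^2V}\leq V-h\tau^2V^2+h^2\tau^4.
\label{stepG}
\end{equation}

Take $h=1/m$. Let $r_k$ be the Bayes risk, for the given prior, based on $k$ such Poisson observations and $m-k$ such Gaussian observations, all independent given $t$. The experiments with indices $k$ and $k-1$ have $m-1$ observations in common. Apply (\ref{stepP}) and (\ref{stepG}) to the posterior $\nu$ given these observations, and take expectations. We get $r_k\geq r_{k-1}-(C+\tau^4)h^2$, hence $r_m\geq r_0-(C+\tau^4)/m$. By the sufficiency of sums, $r_m$ is the Bayes risk based on $Y$, and $r_0$ is the one based on $\tau t+Z$. Letting $m\to\infty$ proves the first assertion.

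For the second, take a prior which is least favourable for the Gaussian problem, and use $Tf_t=Tf+t\,T\Delta$ and (\ref{IH}). \qed
\end{proof}

\begin{lemma}
\label{Lem dual G}
If $G>0$, there are $f_*,f_+,f_-\in\cF$ such that $\Delta=(f_+-f_-)/2$ and $B^2=\sum\Delta^2/f_*$ satisfy
\begin{equation*}
0<B^2<\infty\qquad\text{and}\qquad(T\Delta)^2=(1+B^2)\,G.
\end{equation*}
The identity (\ref{oracleform}) holds in all cases.
\end{lemma}

\begin{proof}
Optimizing over $\omega$ gives $G=\min_w\big(S(w)^2+W(w)\big)$, where
\begin{equation*}
S(w)=\max_{\Delta\in(\cF-\cF)/2}\big(T\Delta-\langle w,\Delta\rangle\big)\geq0,\qquad W(w)=\max_{f\in\cF}\sum w^2f.
\end{equation*}
Let $w$ be a minimizer, and write $S=S(w)$, $W=W(w)$. In both maxima the set of maximizers is convex. The subdifferential rule therefore gives maximizers $\Delta$ and $f_*$ with $S\Delta=wf_*$. If $S=0$, then $W=\sum w^2f_*=0$ and $G=0$. So $S>0$, and
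\begin{equation*}
B^2=W/S^2,\qquad T\Delta=S+\langle w,\Delta\rangle=S+W/S=G/S.
\end{equation*}
Since $G/S^2=1+B^2$, the stated equality follows. Also $T\Delta\neq0$, so $\Delta\neq0$ and $B^2>0$.

The right-hand side of (\ref{oracleform}) lies in $[0,G]$. If $G>0$, then (\ref{CS}) shows that the inner minimum at $f=f_*$ is at least $(T\Delta)^2/(1+B^2)=G$. \qed
\end{proof}

We now prove the theorem. We may assume $G>0$. With the notation of Lemma \ref{Lem dual G} and $0<\lambda<1$, consider the segment
\begin{equation*}
f_t=(1-\lambda)f_*+\lambda\Big(\frac{f_++f_-}{2}+t\Delta\Big),\qquad|t|\leq1.
\end{equation*}
It lies in $\cF$, its direction is $\lambda\Delta$, and $f_t\geq(1-\lambda)f_*$. So Lemma \ref{Lem comparison} applies with $\tau^2=\lambda^2B^2/(1-\lambda)$, and gives
\begin{equation*}
R_N\geq\lambda^2(T\Delta)^2F(1,\tau^{-2})=G\,\frac{1+B^2}{B^2}\,F(\lambda B,1-\lambda).
\end{equation*}
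The supremum over $\lambda$ yields $G\leq\kappa R_N$. Proposition \ref{Prop triangle}, with $K\to\infty$, shows that no smaller constant is valid.

It remains to bound $\kappa$. Given $B$, choose $\lambda\in(0,1)$ with $\lambda^2B^2=1-\lambda$. Then
\begin{equation*}
\frac{1+B^2}{B^2}\,\Psi(B)\geq(1+B^2)\lambda^2F(1,1)=(\lambda^2+1-\lambda)F(1,1)\geq\tfrac34F(1,1),
\end{equation*}
and $\kappa<2.97$ by (\ref{F11}). Taking $B=3/2$ in (\ref{kappa}) and using (\ref{Psi bounds}), we get $\kappa\geq(9/13)/0.2460>2.8$. \qed

\subsection{\label{Sec:proof D}Proof of Theorem \protect\ref{Th D}}

The next lemma constructs the hard segment. It takes the place of the hardest one-dimensional subproblem of \citep{Donoho}. When $R_A>0$ we may multiply $T$ by a constant and assume $R_A=1$.

\begin{lemma}
\label{Lem segment}
Assume that $R_A=1$. There are $p\in[0,1)$ and $f_+,f_-\in\cF$ such that, with
\begin{equation*}
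\tau^2=\frac{4(1-p)}{1+p},\qquad\Delta=\frac{f_+-f_-}{2},\qquad f_t=\frac{f_++f_-}{2}+t\Delta,
\end{equation*}
the following hold:
\begin{enumerate}
\item[(a)] $T\Delta=1+\tau^2/4$;
\item[(b)] $H(f_+,f_-)^2\leq\tau^2$;
\item[(c)] $H(f_+,f_0)^2+H(f_-,f_0)^2\leq\frac12\tau^2(1+p/4)$;
\item[(d)] if all images in $\cF$ are bounded below by $\gamma>1$, then $\sum\Delta^2/f_t\leq\tau^2(1-\gamma^{-1/2})^{-2}$ for $|t|\leq1$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $(\omega,w)$ attain $R_A$, and put $u=u(f)=-b(f)$. By the subdifferential rule there is a finitely supported law $\pi$ on the set $\{f\in\cF:u^2+v(f)=1\}$ under which the gradient of $b^2+v$ has mean zero. Writing $\bar f=\E_\pi f$, this means that
\begin{equation*}
\E_\pi u=0,\qquad\E_\pi(uf)=w\bar f.
\end{equation*}
Put $p=\E_\pi u^2$. Then $\sum w^2\bar f=1-p$. Define
\begin{equation*}
f_\pm=\frac{\E_\pi\big((1\pm u)^2f\big)}{1+p}.
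\end{equation*}
Since $\E_\pi(1\pm u)^2=1+p$, these are convex combinations of images in $\cF$. Moreover
\begin{equation}
\Delta=\frac{2\,\E_\pi(uf)}{1+p}=\frac{2w\bar f}{1+p}.
\label{Delta}
\end{equation}

From $Tf=u+\omega+\langle w,f\rangle$ we get $\E_\pi(u\,Tf)=p+(1-p)=1$. So $T\Delta=2/(1+p)=1+\tau^2/4$, which is (a). In particular $\Delta\neq0$, hence $p<1$.

Where $\bar f$ vanishes, so do $f_\pm$; we ignore these pixels. At the others the Cauchy--Schwarz inequality gives
\begin{equation}
f_\pm\geq\frac{(1\pm w)^2\bar f}{1+p},\qquad w^2\bar f\leq\E_\pi(u^2f).
\label{Jensen}
\end{equation}
Write $\sqrt{f_\pm}=\alpha\pm\zeta$, so that $\Delta=2\alpha\zeta$ and $f_0=\alpha^2+\zeta^2$. As $|1+w|+|1-w|\geq2$, (\ref{Jensen}) implies $\alpha^2\geq\bar f/(1+p)$. Then (\ref{Delta}) gives
\begin{equation*}
\zeta^2\leq\frac{w^2\bar f}{1+p},\qquad\frac{\zeta^2}{\alpha^2}\leq w^2.
\end{equation*}
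Thus $H(f_+,f_-)^2=4\sum\zeta^2\leq\tau^2$, which is (b).

The contribution of one pixel to the left-hand side of (c) is
\begin{equation*}
2\zeta^2+2\big(\sqrt{\alpha^2+\zeta^2}-\alpha\big)^2\leq2\zeta^2\Big(1+\frac{\zeta^2}{4\alpha^2}\Big)\leq\frac{2w^2\bar f}{1+p}\Big(1+\frac{w^2}{4}\Big).
\end{equation*}
By the second inequality in (\ref{Jensen}),
\begin{equation*}
\sum w^4\bar f\leq\E_\pi\big(u^2v(f)\big)=\E_\pi\big(u^2(1-u^2)\big)\leq p(1-p).
\end{equation*}
Summing over the pixels proves (c).

Under the assumption of (d) we have $\bar f\geq\gamma$, so $\sum w^2\bar f\leq1$ forces $|w|\leq\gamma^{-1/2}$. By (\ref{Jensen}),
\begin{equation*}
f_t\geq\min(f_+,f_-)\geq\frac{(1-\gamma^{-1/2})^2\bar f}{1+p}.
\end{equation*}
Together with (\ref{Delta}), this proves (d). \qed
\end{proof}

We turn to the theorem. Note that
\begin{equation}
(1+\tau^2/4)^2-\tfrac34(1+\tau^2)=\tfrac1{16}(\tau^2-2)^2\geq0.
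\label{threequarters}
\end{equation}
With (a) and (b) of Lemma \ref{Lem segment}, this gives $D\geq\frac34R_A$.

Conversely, take any $f_\pm\in\cF$, with midpoint $f_0$ and half-difference $\Delta$. The average of the risks of an affine filter at $f_+$ and $f_-$ is at least $(T\Delta-\langle w,\Delta\rangle)^2+\sum w^2f_0$. With $\sqrt{f_\pm}=\alpha\pm\zeta$ we have $\Delta^2/f_0=4\alpha^2\zeta^2/(\alpha^2+\zeta^2)\leq4\zeta^2$, so $\sum\Delta^2/f_0\leq H(f_+,f_-)^2$. Now (\ref{CS}) gives $R_A\geq D$.

If $\cF$ is the segment $[f_-,f_+]$, a constant estimator gives $R_A\leq(T\Delta)^2\leq(1+H(f_+,f_-)^2)D$. So the constant $1$ is approached on short segments.

Finally let $\cF=[0,8]$. The prior with masses $1/4$ at $0$ and $3/4$ at $8$ has mean $6$ and variance $12$. Hence $R_A\geq\min_w\big(12(1-w)^2+6w^2\big)=4$. For $0\leq f'<f\leq8$ and $z=\sqrt f-\sqrt{f'}\in(0,\sqrt8\,]$ we have $f-f'\leq z(4\sqrt2-z)$. The derivative of $z^2(4\sqrt2-z)^2/(4+4z^2)$ has the sign of $4\sqrt2-2z-z^3$. So this function is largest at $z=\sqrt2$, where it equals $3$. Thus $D\leq3$, and $R_A\leq\frac43D$ forces $D=3$ and $R_A=4$. \qed

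\subsection{\label{Sec:proof A}Proof of Theorem \protect\ref{Th A}}

We need a three-point inequality. It is a minimax form of the bound of Weiss and Weinstein \citep{WW}, and we include the short proof.

\begin{lemma}
\label{Lem three}
Let $q_{-1},q_0,q_1$ be the square roots of three probability mass functions on a countable set. If a function $\delta$ satisfies $\|(\delta-j)q_j\|_2^2\leq r$ for $j=-1,0,1$, then
\begin{equation*}
\langle q_1,q_0\rangle+\langle q_{-1},q_0\rangle\leq\sqrt r\,\big(2+\|q_1-q_{-1}\|_2\big).
\end{equation*}
\end{lemma}

\begin{proof}
The left-hand side equals
\begin{equation*}
\langle\delta q_0,q_1-q_{-1}\rangle-\langle(\delta-1)q_1,q_0\rangle+\langle(\delta+1)q_{-1},q_0\rangle.
\end{equation*}
Apply the Cauchy--Schwarz inequality to each term. \qed
\end{proof}

In (i) and (ii) we may assume $R_A=1$, and we use the segment of Lemma \ref{Lem segment}.

\medskip\noindent\emph{Proof of (i).}
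Put $y=\tau^2/4\in(0,1]$, so that $p=(1-y)/(1+y)$ and $T\Delta=1+y$. Let $q_j$ be the square root of the law of $Y$ under $f_j$. For Poisson laws, $\langle q_i,q_j\rangle=\exp(-H(f_i,f_j)^2/2)$. By (b), (c) and the convexity of the exponential,
\begin{equation*}
\|q_1-q_{-1}\|_2^2\leq2-2e^{-2y},\qquad
\langle q_1,q_0\rangle+\langle q_{-1},q_0\rangle\geq2e^{-y(1+p/4)/2}.
\end{equation*}
Apply Lemma \ref{Lem three} to $\delta=(\widehat T-Tf_0)/T\Delta$, for any estimator $\widehat T$ of finite risk. We obtain $\sqrt{R_N}\geq P(y)/M(y)$, where
\begin{equation*}
P(y)=(1+y)\exp\Big(-\frac y2-\frac{y(1-y)}{8(1+y)}\Big),\qquad
M(y)=1+\sqrt{\frac{1-e^{-2y}}{2}}.
\end{equation*}
Since $0.726^2>1/1.9$, it suffices to show that $P\geq0.726\,M$ on $[0,1]$.

The function $M$ is concave. So is $P$. Indeed, with $z=1/(1+y)\in[\frac12,1]$,
\begin{equation*}
(\ln P)'=z-\frac38-\frac{z^2}{4}\in\Big[\frac1{16},\frac38\Big],\qquad
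(\ln P)''=-z^2\Big(1-\frac z2\Big)\leq-\frac3{16},
\end{equation*}
and so $P''/P\leq9/64-3/16<0$. Let $\ell_1$ and $\ell_2$ be the tangents to $M$ at $0.4$ and $0.75$; both lie above $M$. Direct evaluation gives
\begin{gather*}
P(0)=1,\qquad P(0.55)>1.154,\qquad P(1)>1.213,\\
\ell_1(0)<1.354,\quad\ell_1(0.55)<1.589,\quad\ell_2(0.55)<1.588,\quad\ell_2(1)<1.669.
\end{gather*}
The concave function $P-0.726\,\ell_1$ is thus positive at both ends of $[0,0.55]$, and hence on this interval. The same holds for $P-0.726\,\ell_2$ on $[0.55,1]$. This proves (i).

\medskip\noindent\emph{Proof of (ii).}
By (a), (d), Lemma \ref{Lem comparison} and (\ref{threequarters}),
\begin{equation*}
R_N\geq\frac45\,\frac{(1+\tau^2/4)^2}{1+\tau^2(1-\gamma^{-1/2})^{-2}}\geq\frac35\,(1-\gamma^{-1/2})^2.
\end{equation*}

\medskip\noindent\emph{Proof of (iii).}
Take $\cF_{3,K}$. By Proposition \ref{Prop triangle} and (\ref{Psi bounds}), as $K\to\infty$ we have $\liminf R_A\geq9/16$ and $\limsup R_N\leq0.3513$. Since $1.6\times0.3513<9/16$, every sufficiently large $K$ gives the required class. \qed

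\subsection{\label{Sec:proof triangular}Proof of Theorem \protect\ref{Th triangular}}

The filter with weights $w_\rho$ has risk at most $g_\rho(w_\rho)$ on $\cF_\rho$, which gives the upper bound.

Put $\varphi=(a-\rho)^+$. The equation for $a$ reads $\sum\rho\varphi=\Gamma$, or $a\sum\varphi=\Gamma+\sum\varphi^2$. Hence
\begin{equation*}
g_\rho(w_\rho)=\frac{\Gamma^2+\Gamma\sum\varphi^2}{(\sum\varphi)^2}=\frac{a^2}{1+\sum\varphi^2/\Gamma}.
\end{equation*}
The images $f_t=\Gamma-a+t\varphi$, $|t|\leq1$, take values in $[\Gamma-2a,\Gamma]$ and satisfy $|f_t(x)-f_t(y)|\leq|\rho(x)-\rho(y)|$. So they belong to $\cF_\rho$, and to the H\"older class in the second case. Since $T\varphi=a$, Lemma \ref{Lem comparison} with $\tau^2=\sum\varphi^2/(\Gamma-2a)$ yields
\begin{equation*}
R_N\geq\frac45\,\frac{a^2}{1+\sum\varphi^2/(\Gamma-2a)}\geq\frac45\Big(1-\frac{2a}{\Gamma}\Big)g_\rho(w_\rho).
\end{equation*}
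This completes the proof. \qed

\end{document}
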